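# Forecasting with PDE Models Learned from Noisy Data Does Not Require Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to identify a partial differential equation (PDE) from a noisy trajectory is to predict the future of that trajectory. Existing guarantees first recover the coefficients, so they need incoherence, eigenvalue or identifiability conditions. We show that prediction needs none of these. For analytic periodic solutions of polynomial evolution equations of any order, a spline–Lasso fit over stable candidate equations forecasts to any fixed horizon with error $O(n^{-1/2+\eta})$, where $n$ is the sample size and $\eta>0$ is arbitrary. The bound is uniform, its exponent $1/2$ is minimax optimal, and it holds even when the selected terms are wrong. The main step is a deterministic theorem: a polynomial differential relation that a solution satisfies to accuracy $\varepsilon$ in the past holds to accuracy $\varepsilon^{1-o(1)}$ in the future. The proof combines valued differential fields with limits of subharmonic functions.

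## 1. Introduction

Zhao, Huo and Mei (2021) identify a PDE from one noisy trajectory by spline smoothing followed by the Lasso. Prediction is the first benefit they list, and their case study uses a model fitted to 2017 temperatures to predict 2018. Their theorems, however, concern the coefficients. We study the forecast itself.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The data are
$$
u_i^j=u(2\pi i/M,\;jT/N)+\epsilon_i^j,\qquad 0\le i<M,\quad 0\le j<N,
$$
with independent $N(0,\sigma^2)$ errors. We write $n=MN$ and assume $\min(M,N)\ge n^\gamma$ for a fixed $\gamma>0$.

The *dictionary* consists of the monomials of degree at most $p$ in $Y_0,\dots,Y_d$, where $p,d\ge1$ are arbitrary but fixed. Let $F_\beta$ be their combination with coefficient vector $\beta$. For a polynomial $P$, put $P[u]=P(u,\partial_xu,\partial_x^2u,\dots)$. The real function $u$ solves
$$
\partial_tu=F_{\beta^*}[u].
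$$
Both $\beta^*$ and the initial state are unknown. We observe the window $W=\mathbb T\times[0,T]$ and wish to predict $u$ on $W'=\mathbb T\times[T,T']$. Supremum norms on these sets are written $\|\cdot\|_W$ and $\|\cdot\|_{W'}$.

Least squares makes $(F_{\hat\beta}-F_{\beta^*})[u]$ small on $W$, but a forecast needs it to be small on $W'$. The dictionary can be nearly collinear along the trajectory, so a combination of terms hidden by the noise today might dominate later. Analytic continuation turns an error $\varepsilon$ into $\varepsilon^\theta$, with $\theta<1$ decreasing in the horizon. We prove that for solutions of polynomial PDEs there is no such loss in the exponent.

### 1.1 Literature Review

Related work falls into three categories.

**(R1) Recovery of coefficients.** Zhao, Huo and Mei (2021) and He et al. (2021) study support recovery under mutual incoherence. The former also assume a minimal eigenvalue bound and state a coefficient rate of about $n^{-3/14}$ when $M\asymp N$, for $C^4$ solutions. Messenger and Bortz (2022) analyze the consistency of weak-form regression. Atchadé and Mukherjee (2026) obtain root-$n$ estimates of PDE parameters under an identifiability assumption.

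**(R2) Identifiability.** He, Zhao and Zhong (2022), Scholl et al. (2022) and Boullé et al. (2026) ask when one solution determines its equation. Our concern is a bound that is uniform at and near the solutions that do not.

**(R3) Prediction.** For a *known* periodic reaction–diffusion equation with unknown initial state, Nickl (2024) obtains root-$n$ inference at future times. Without an equation, stable extrapolation of analytic functions attains only a fractional power of the perturbation level (Demanet and Townsend, 2019). Shikhman et al. (2026) observe, in a simulation setting, that ambiguous parameters are harmless if they all predict the same future. For polynomial ODEs, such a property follows from chains of polynomial ideals, as used by Novikov and Yakovenko (1999). That argument does not apply to PDEs of order two or more, because each time derivative introduces new variables.

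### 1.2 Contributions

**(1)** We prove that approximate differential relations propagate forward in time with Hölder exponent arbitrarily close to one. The equation may be fully nonlinear and of any order.

**(2)** We deduce that the minimax exponent for forecasting is $1/2$, the same as when the equation is known. We are not aware of an earlier result of this kind without a condition on the design matrix.

**(3)** The rate is attained by linear-time smoothing, one convex program and one forward solve.

Section 2 describes the method, Section 3 states the theory, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Proposed Method

The first two stages follow the plan of Zhao, Huo and Mei (2021), with a higher spline order and a smaller penalty. Fix
$$
0<\eta<\tfrac14,\qquad 0<b<\min\{\gamma,\eta/(4d+6)\},\qquad J=\lceil n^b\rceil,
$$
and an integer $k\ge d+2+1/(2b)$.

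### 2.1 Functional Estimation Stage

Divide $W$ into $J\times J$ equal cells. Let $\chi_l$ be the uniform tensor-product B-splines of order $k$ on these cells, periodic in $x$, with $\sum_l\chi_l=1$ on $W$. On the support of $\chi_l$, fit by least squares a polynomial $p_l$ of degree less than $k$ in each variable. Let $\mathcal S$ be the linear map from grid values to $\sum_l\chi_lp_l$, and let $\hat u$ be its value on the data. Write $\|\cdot\|_n$ for the root mean square over the grid.

**Proposition 2.1.** *Computing $\hat u$ and its derivatives of order at most $d$ on the grid takes $O(n)$ operations. For large $n$,*
$$
\|\mathcal Sw\|_{C^d(W)}\le CJ^{d+1}\|w\|_n,\qquad
\|\mathcal Sw-w\|_{C^d(W)}\le Cn^{-1/2}\|w\|_{C^k(W)}. \tag{2.1}
$$
*If $\|u\|_{C^k(W)}$ is bounded, then with probability at least $1-1/n$,*
$$
\|\hat u-u\|_{C^d(W)}\le Ce_n,\qquad e_n=J^{d+1}\sqrt{(\log n)/n}. \tag{2.2}
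$$

### 2.2 Model Identification Stage

Let $\mathcal B$ be a compact set of candidate coefficients containing $\beta^*$. For any $0\le\lambda\le1/n$, take any
$$
\hat\beta\in\arg\min_{\beta\in\mathcal B}\ \tfrac12\|\partial_t\hat u-F_\beta[\hat u]\|_n^2+\lambda\|\beta\|_1 .
$$
This is a convex program when $\mathcal B$ is convex. The minimizer need not be unique.

### 2.3 Forecasting Stage

Let $\Pi_J$ be the projection onto Fourier frequencies of modulus at most $J$. The forecast $\hat v$ solves the finite system of ODEs
$$
\partial_t\hat v=\Pi_JF_{\hat\beta}[\hat v],\qquad \hat v(\cdot,T)=\Pi_J\hat u(\cdot,T).
$$

## 3. Theory on Statistical Properties

### 3.1 Conditions for the Theorems

Let $q\ge1$ be the least integer such that $F_{\beta^*}$ involves only $Y_0,\dots,Y_q$. It need not be known. In the first two conditions, $T^*=T'$ if $q$ is odd, and $T^*$ ranges over $[T',\infty)$ if $q$ is even.

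**Condition 3.1 (Analyticity).** The solution extends holomorphically to the complex $\rho(T^*)$-neighborhood of $\mathbb T\times[0,T^*]$, where $|u|\le B(T^*)$.

**Condition 3.2 (Leading Coefficient).** If $q\ge2$, then $|(\partial F_{\beta^*}/\partial Y_q)[u]|\ge\nu$ on $\mathbb T\times[0,T^*]$.

Fix the positive functions $\rho,B$ and the constant $\nu>0$. Let $\mathcal U$ be the class of all pairs $(\beta^*,u)$ with $\beta^*\in\mathcal B$ that satisfy these two conditions.

Put $\mathcal L_{\beta,u}=\sum_i(\partial F_\beta/\partial Y_i)[u]\,\partial_x^i$. We call $\beta$ *stable along $u$* if
$$
\langle\mathcal L_{\beta,u}h,h\rangle_{L^2(\mathbb T)}\le B_0\|h\|_2^2
$$
for all $t\in[T,T']$ and all smooth real $h$, where $B_0$ is a fixed constant.

**Condition 3.3 (Stable Candidates).** Every $\beta\in\mathcal B$ is stable along $u$.

This excludes fitted models such as the backward heat equation. By integration by parts, it holds throughout $\mathcal U$, for a suitable $B_0$, if the candidates have the form
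$$
G(Y_0,Y_1)+c_2Y_2+c_3Y_3-c_4Y_4,\qquad c_2,c_4\ge0. \tag{3.1}
$$
It also holds for second-order candidates with $(\partial F_\beta/\partial Y_2)[u]\ge0$. None of the conditions restricts collinearity in the dictionary.

### 3.2 Main Theory

The first theorem is deterministic.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that*
$$
\|P[u]\|_{W'}\le C\,\|P[u]\|_W^{\,1-\eta}
$$
*for all $(\beta^*,u)\in\mathcal U$ and all combinations $P$ of dictionary terms with coefficients in $[-1,1]$. For $q=1$, one can take $\eta=0$. For $q\ge2$, one can replace $W$ by any fixed nonempty open subset of $W$.*

Consequently, different equations that explain the same past predict the same future.

**Corollary 3.2.** *For every $\eta\in(0,1)$ there is $C$ such that*
$$
\|u-v\|_{W'}\le C\|u-v\|_W^{1-\eta}
$$
*whenever $(\beta,u),(\beta',v)\in\mathcal U$ and $\beta$ is stable along $u$.*

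The second theorem gives the statistical rate. Let $\mathcal U_s$ be the part of $\mathcal U$ that satisfies Condition 3.3.

**Theorem 3.3.** *There is $C$ such that, for all large $n$, the forecast of Section 2 satisfies*
$$
\inf_{\mathcal U_s}\ \mathbb P\left(\hat v\text{ exists on }W'\text{ and }\|\hat v-u\|_{W'}\le Cn^{-1/2+\eta}\right)\ge1-1/n .
$$
*If $\mathcal U_s$ contains a solution that is not constant in $x$, then there is $c>0$ such that, for all large $n$, every estimator $\tilde v$ satisfies*
$$
\sup_{\mathcal U_s}\ \mathbb P\left(\|\tilde v-u\|_{W'}\ge cn^{-1/2}\right)\ge c .
$$

The proof uses only the residual bound $\|\partial_t\hat u-F_{\hat\beta}[\hat u]\|_n=O(e_n)$. It therefore covers every selection rule in $\mathcal B$ that fits this well.

If only $\beta^*$ is stable along $u$, the rate is still attainable, though we give no efficient algorithm. By Corollary 3.2, one may forecast with any member of $\mathcal U$ that lies within $Ce_n$ of $\hat u$ on $W$.

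The idea behind Theorem 3.1 is as follows. Suppose $P[u]$ has size $e^{-L}$ on $W$, with $L$ large. To lose a power, it must grow at a rate of order $L$. We show that the local frequencies of every differential polynomial are rational combinations of frequencies obeying the dispersion relation of the linearized equation. Periodicity forces the wave numbers to be real. The limit of $L^{-1}\log|P[u]|$ is then constant in real time for odd $q$, and convex in a rescaled time for even $q$. In the latter case, its upper bound far in the future limits its growth.

## 4. Examples

We first consider the three equations of Zhao, Huo and Mei (2021), rescaling $x$ where needed. All have the form (3.1).

### 4.1 Transport Equation

Their solution $u=2\sin(4x-8t)$ satisfies
$$
u_t=-2u_x+c\,(u_{xx}+16u)+c'(u_x^2+16u^2-64)
$$
for all $c,c'$. Thus the coefficients are not identifiable, although Theorem 3.3 applies. Sparsity does not always remove such ambiguity: $e^{-t}\sin x$ solves both $u_t=u_{xx}$ and $u_t=-u$.

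### 4.2 Inviscid and Viscous Burgers' Equations

The solution of $u_t=-uu_x/2$ with initial state $\sin(2\pi x)$ is analytic until the shock time $1/\pi$. The theory applies for every $T'<1/\pi$.

With positive viscosity, the Cole–Hopf formula gives Condition 3.1 once the time origin is moved to any positive time. Zero Dirichlet data reduce to the periodic case by odd reflection. Every horizon is then allowed.

### 4.3 Limits of the Phenomenon

Theorem 3.1 is false backward in time. Take $P=Y_0$ and the heat solutions $e^{-m^2(t+1)}\sin mx$, with $m\to\infty$.

Analyticity and stability alone are also insufficient. Consider the spatially constant solutions, started at zero, of
$$
u_t=u_{xx}+(1-u),\qquad v_t=v_{xx}+(1-v)\bigl(1+(v/2)^p\bigr).
$$
They are analytic and stable uniformly in $p$. Writing $v=1-e^{-s}$ gives $s'=1+(v/2)^p$, so $|u-v|^{1/p}\to(1-e^{-t})/2$. This limit increases with $t$. Hence Corollary 3.2 fails for small $\eta$ if the degree is unrestricted.

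## 5. Conclusion

With a fixed polynomial dictionary, not knowing the equation costs nothing in the exponent of the forecasting rate, even when the equation cannot be recovered. The result concerns analytic periodic solutions in one space dimension. For $q\ge2$, the proof is by contradiction and gives no explicit constant. We do not know whether the factor $n^\eta$ can be removed, or whether Theorem 3.1 extends to several space variables.

## A. Supplementary Material

### A.1 Some Important Lemmas

The first lemma is algebraic. Its setting is that of monotone valued differential fields (Scanlon, 2000; Aschenbrenner et al., 2017). The use of a minimal polynomial is in the spirit of MacLane (1936).

Let $\mathbb K$ be an algebraically closed field with valuation $v$ and residue characteristic zero. Write $a\preceq b$, $a\prec b$ and $a\asymp b$ for $v(a)\ge v(b)$, $v(a)>v(b)$ and $v(a)=v(b)$. Fix a subfield $C_0$ and a point $y=(y_0,y_1,\dots)$ with all $y_i\preceq1$.

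Let $R=C_0[Y_0,Y_1,\dots]$, and let $F\in R$ have coefficients $\preceq1$. The *order* of a polynomial is the largest index of a variable occurring in it, with order $-1$ for constants. Define $C_0$-linear derivations by $D_xY_i=Y_{i+1}$ and $D_tY_i=D_x^iF$. With $\partial_i=\partial/\partial Y_i$, the *linearization* of a rational function $G$ is the operator $\ell_G=\sum_i(\partial_iG)D_x^i$. The chain rule gives
$$
\ell_{D_xG}=D_x\circ\ell_G,\qquad \ell_{D_tG}=\dot\ell_G+\ell_G\circ\ell_F, \tag{A.1}
$$
where the dot applies $D_t$ to the coefficients.

Comparisons of functions refer to their values at $y$. Operators are compared coefficientwise. We assume
$$
D_xf\preceq f,\qquad D_tf\preceq f\qquad(f\in R). \tag{A.2}
$$
This extends to rational functions regular at $y$.

Let $H$ be a divisible subgroup of the value group containing $v(C_0^\times)$. A nonzero element is *good* if its valuation lies in $H$, and *bad* otherwise. A bad polynomial $f$ is *minimal* if every polynomial of lower order, and every $\partial^\alpha f$ with $\alpha\ne0$, is good or zero at $y$.

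**Lemma A.1.** *Let $f$ be a minimal bad polynomial. For some $j$, the function $g=f/\partial_jf$ is regular at $y$, bad, and $\prec1$. Moreover, there is a rational $g_0\asymp g$, regular at $y$, with the following properties.*

1. *We have $\ell_{g_0}\preceq1$, and some coefficient $c$ of $\ell_{g_0}$ satisfies $c-1\prec1$.*
2. *Let $a\in R$ have coefficients $\preceq1$, and put $G=D_tg_0-aD_x^qg_0$. There is an operator $Q\preceq1$, with rational coefficients regular at $y$, such that*
$$
\ell_G-Q\circ\ell_{g_0}\prec1,\qquad G-Qg_0\prec g_0 .
$$

*Proof.* **Step 1: independence.** Let $r$ be the order of $f$. Since $H$ is divisible, all nonzero elements algebraic over $K_r=C_0(y_0,\dots,y_{r-1})$ are good. Hence $y_r$ is transcendental over $K_r$.

Also, $y_0,\dots,y_{r-1}$ are algebraically independent over $C_0$. Otherwise take a relation $h$ of least degree, of order $i<r$. Then $\partial_ih(y)\ne0$, while $D_x^{r-i}h(y)=0$ by (A.2). This puts $y_r$ in $K_r$, a contradiction. Thus evaluation at $y$ embeds $\mathcal E=C_0(Y_0,\dots,Y_r)$ in $\mathbb K$.

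Factor $f$ in $Y_r$ over the algebraic closure of $K_r$. For some root $w$, the element $z=y_r-w$ is bad. For any $w'$ algebraic over $K_r$, the difference $w-w'$ is good or zero, so it is either $\prec z$ or $\succ z$. Therefore $z/(y_r-w')$ has residue $1$ or $0$.

Logarithmic differentiation now gives $z\,\partial_rc\preceq c$ for all $c\in\mathcal E$. It also gives $zS\asymp f$, where $S=\partial_rf$. Hence
$$
(f/S)\,\partial_rc\preceq c\qquad(c\in\mathcal E). \tag{A.3}
$$

**Step 2: a bound in every direction.** Let $j$ be the largest index at which $\partial_jf$ has maximal size. Put $g=f/\partial_jf$ and $\delta=g(y)$. Then $\delta$ is bad. We claim that
$$
\delta\,\partial_ic\preceq c\qquad(c\in\mathcal E,\ i\ge0). \tag{A.4}
$$

For $i\ge1$, the polynomial $f_i=D_x^if$ equals $SY_{r+i}$ plus terms of lower order. So $f_1,f_2,\dots$ are polynomial coordinates over $\mathcal E$. For $G=\sum c_\alpha f_1^{\alpha_1}f_2^{\alpha_2}\cdots$, let $\mathcal N(G)$ be the largest size among the elements $c_\alpha f^{|\alpha|}$. Then $G\preceq\mathcal N(G)$, because $f_i\preceq f$.

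For $c\in\mathcal E$, we have $D_xc=c'+(\partial_rc/S)f_1$ with $c'\in\mathcal E$. By (A.3), the second term has $\mathcal N\preceq c$. Then (A.2) gives $c'\preceq c$. It follows that $D_x$ does not increase $\mathcal N$.

Take $G=D_x^{r+1}c$. Then $\partial G/\partial f_i\preceq c/f$, and
$$
D_x^{r+1}\circ\ell_c=\ell_G=\sum_{i\ge1}\frac{\partial G}{\partial f_i}\,D_x^i\circ\ell_f+(\text{an operator of order}\le r).
$$
So all coefficients of order greater than $r$ are $\preceq c/\delta$.

Let $i$ be the largest index at which $\partial_ic$ has maximal size. By (A.2), the coefficient of $D_x^{r+1+i}$ on the left is $\asymp\partial_ic$. This proves (A.4). Taking $c=Y_0$ gives $\delta\preceq1$, and so $\delta\prec1$ because $\delta$ is bad.

**Step 3: rigid polynomials are good.** Call a rational function $c$ *rigid* if it is regular and nonzero at $y$, and $\delta^{|\alpha|}\partial^\alpha c\prec c$ for all $\alpha\ne0$. Rigid functions form a multiplicative group.

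Nonzero polynomials of order less than $r$ are rigid, as are the nonzero proper derivatives of $f$. Indeed, (A.4) gives the weak inequalities, and equality is impossible because $\delta^{|\alpha|}$ is bad.

In particular, $\delta^{|\alpha|}\partial^\alpha f\prec f$ for $|\alpha|\ge2$. By (A.2) and $[\partial_i,D_x]=\partial_{i-1}$, with $\partial_{-1}=0$, we also have $\delta^{|\alpha|}\partial^\alpha f_i\prec f$ for $|\alpha|\ge2$. Put $f_0=f$. The polynomials
$$
h\longmapsto f_i(y+\delta h)/f(y),\qquad 0\le i\le m,
$$
thus have coefficients $\preceq1$ and affine reductions. The last variable occurring in the $i$th reduction is $h_{j+i}$.

Set all variables other than $h_j,\dots,h_{j+m}$ to zero. The reduced system is triangular and invertible. Hensel's lemma gives $y'=y+\delta h$, with $h\preceq1$, at which $f_0,\dots,f_m$ vanish.

Every rigid polynomial has the same valuation at $y'$ as at $y$. Hence all nonzero elements of $C_0(y'_0,\dots,y'_{r-1})$ are good, and $S(y')\ne0$. The equations $f_i(y')=0$ make $y'_r,\dots,y'_{r+m}$ algebraic over that field. So a rigid polynomial of order at most $r+m$ is good at $y'$, and therefore at $y$. Since $m$ is arbitrary, all rigid polynomials are good.

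**Step 4: division of operators.** Let $\mathcal A$ be the ring of fractions with rigid polynomial denominators. A rigid element of $\mathcal A$ has a rigid numerator, so it is good and invertible in $\mathcal A$. Define
$$
\begin{aligned}
\mathcal O&=\{c\in\mathcal A:\ c\preceq1,\ \ \delta^{|\alpha|}\partial^\alpha c\prec1\text{ for all }\alpha\ne0\},\\
\mathcal M&=\{G\in\mathcal A:\ G\preceq\delta,\ \ \partial_iG\in\mathcal O\text{ for all }i\}.
\end{aligned}
$$

The ring $\mathcal O$ contains all polynomials with coefficients $\preceq1$. It is closed under $D=D_x,D_t$. To see this, use (A.2) and note that $[\partial^\alpha,D]$ is a combination of derivatives of orders $1,\dots,|\alpha|$ with coefficients $\preceq1$. Elements of $\mathcal O$ that are $\asymp1$ are rigid, hence invertible in $\mathcal O$. Thus $\Bbbk=\mathcal O/\{c\prec1\}$ is a differential field.

For $G\in\mathcal M$, let $\bar\ell_G\in\Bbbk[D_x]$ be the reduction of $\ell_G$. By the Leibniz rule, $\mathcal M$ is an $\mathcal O$-module and $\bar\ell_{cG}=\bar c\,\bar\ell_G$. By (A.1), $\mathcal M$ is closed under $D_x$ and $D_t$. The bounds in Step 3 give $g\in\mathcal M$ and $\partial_jg-1\prec1$.

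The operators $\bar\ell_G$ therefore form a nonzero left ideal of $\Bbbk[D_x]$. By Euclidean division, this ideal has a monic generator $\bar\ell_{g_0}$, with $g_0\in\mathcal M$.

If $G\in\mathcal M$ and $\bar\ell_G=0$, then $G\prec\delta$. Otherwise $G\asymp\delta$ would be both rigid and bad.

Now take any $G\in\mathcal M$. Write $\bar\ell_G=\bar Q\circ\bar\ell_{g_0}$ with $Q\in\mathcal O[D_x]$. The preceding remark gives $G-Qg_0\prec\delta$. Taking $G=g$ shows that $g_0\asymp\delta$. Taking $G=D_tg_0-aD_x^qg_0$ finishes the proof. ∎

The next two lemmas are analytic. A *cylinder* is a set $\{|\operatorname{Im}x|<\rho\}\subset\mathbb C/2\pi\mathbb Z$, and integrals are with respect to area. Lemma A.2 is a standard truncation estimate.

**Lemma A.2.** *Let $K,K'$ be compact subsets of a planar domain or cylinder, with $K$ in the interior of $K'$. Let $f,h\not\equiv0$ be holomorphic on the domain, and put $I=\int_{K'}(|f'/f|+|h'/h|)$. For all $\Lambda>0$,*
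$$
\int_{K\cap\{|\log|f/h||\le\Lambda\}}\left|\frac{f'}f-\frac{h'}h\right|^2\le C\Lambda I,\qquad \|f'/f\|_{L^{3/2}(K)}\le CI,
$$
*where $C$ depends only on $K,K'$.*

*Proof.* Let $\chi\ge0$ be a smooth cutoff supported in $K'$ and equal to one on $K$. Integration by parts bounds the masses of the positive measures $\chi\Delta\log|f|$ and $\chi\Delta\log|h|$ by $CI$.

Put $w=\log|f/h|$, and let $w_\Lambda$ be its truncation to $[-\Lambda,\Lambda]$. The first integral is at most
$$
\int\chi\,\nabla w_\Lambda\cdot\nabla w=-\int w_\Lambda\nabla\chi\cdot\nabla w-\int\chi w_\Lambda\,\Delta w\le C\Lambda I .
$$
For the second bound, work in local charts. There $\chi f'/f$ is the Cauchy transform of a measure of mass at most $CI$, and $1/z\in L^{3/2}_{\rm loc}$. ∎

The logarithm in the next proof is a device of Bergkvist and Rullgård (2002).

**Lemma A.3.** *Let $\psi$ be subharmonic on a cylinder with coordinate $x_1+ix_2$, and put $\zeta=\psi_{x_1}-i\psi_{x_2}$. Suppose that, off a null set, $\zeta$ takes countably many values and $\operatorname{Re}\zeta$ takes finitely many. Then $\operatorname{Re}\zeta=0$ almost everywhere.*

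*Proof.* The function $\operatorname{Re}\zeta$ has mean zero on almost every horizontal circle. If it is not zero, there is a set $E=\{\zeta=\zeta_0\}$ of positive area with $\operatorname{Re}\zeta_0=\operatorname{ess\,sup}\operatorname{Re}\zeta>0$.

For $0<\epsilon<1$, put $Z=\epsilon+\zeta_0-\zeta$, so that $\operatorname{Re}Z\ge\epsilon$. If $\psi$ is smooth, then
$$
\partial_{x_1}\log|Z|-\partial_{x_2}\arg Z=-\Delta\psi\,\operatorname{Re}(1/Z)\le0 .
$$
By mollification, the inequality holds in distributions for general $\psi$.

Divide by $\log(1/\epsilon)$ and let $\epsilon\to0$. Dominated convergence gives $\partial_{x_1}1_E\ge0$, and periodicity then gives $\partial_{x_1}1_E=0$. So $E$ is, up to a null set, a union of horizontal circles. On these circles $\operatorname{Re}\zeta$ has positive mean, a contradiction. ∎

### A.2 Proof of Theorem 3.1

We may fix $q$. Regard the coefficients of $F=F_{\beta^*}$ and $P$ as indeterminates $\theta$. Let $R_0=\mathbb Q[\theta][Y_0,Y_1,\dots]$, which is a countable ring, and put $a=\partial_qF$.

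**The case $q=1$.** The derivation $Z=D_t-aD_x$ preserves $\mathbb Q[\theta][Y_0,\dots,Y_d]$. By Hilbert's basis theorem, $Z^mP=\sum_{i<m}c_iZ^iP$ for some $m$ and some polynomials $c_i$.

Along each characteristic $\dot x=-a[u]$, the function $w(t)=P[u]$ therefore solves a monic linear ODE of order $m$ with uniformly bounded coefficients. Hence
$$
\sup_{[0,T']}|w|\le C\max_{i<m}|w^{(i)}(0)|\le C'\sup_{[0,T]}|w| .
$$
The first inequality is Gronwall's. The second follows from Taylor's formula on a short interval. This proves the case $q=1$.

From now on $q\ge2$, and $W_0$ is a nonempty open subset of the interior of $W$.

**Step 1: limits.** If $q$ is even, choose $T^*\ge T'$ so large that, throughout the class,
$$
T'\sup_{\mathbb T\times[0,T']}|a[u]|\le\eta\nu T^*/2. \tag{A.5}
$$
If $q$ is odd, take $T^*=T'$.

Suppose the theorem fails. By analyticity, $\|P[u]\|_{W_0}>0$ for every counterexample. We obtain a sequence of triples $(F,u,P)$, indexed by $m$, with
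$$
\|P[u]\|_{W_0}=e^{-L},\qquad \|P[u]\|_{W'}\ge e^{-(1-\eta)L},\qquad L=L_m\ge2^m. \tag{A.6}
$$
We suppress $m$ and write $f$ for the sequence of functions $f[u]$. Note that $\sum_mL^{-c}<\infty$ for every $c>0$.

By Montel's theorem, we may assume that $u$ and the coefficients converge. Then $a\to a_\infty$, which has a constant sign $\varsigma$ on the real domain. Put $w=(\varsigma a_\infty)^{-1/q}$, and let $\bar w(t)$ be its mean over $x\in\mathbb T$. Define
$$
X(x,t)=\frac1{\bar w(t)}\int_0^xw(x',t)\,dx',\qquad s(t)=\int_0^t\bar w(t')^{-q}\,dt' .
$$
Then
$$
a_\infty X_x^q=\varsigma s',\qquad \nu\le s'(t)\le\max_{x\in\mathbb T}|a_\infty(x,t)|\quad(0\le t\le T^*). \tag{A.7}
$$

We work on $\Omega=\Sigma\times U$. Here $\Sigma$ is a thin cylinder, and $U\supset[0,T^*]$ is mapped conformally by $s$ onto a thin rectangle with sides parallel to the axes. We choose them so that $|a|\ge\nu/2$ on $\Omega$, and so that each $X(\cdot,t)$ maps $\Sigma$ conformally onto a set containing a fixed cylinder $\Sigma_0$.

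We use the following compactness theorem (Hörmander, 1994, Theorems 3.2.12–3.2.13). A sequence of subharmonic functions on a connected open set, locally bounded above, has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function. In the latter case, the gradients converge in $L^1_{\rm loc}$. Also, the upper limit of the suprema on a compact set is at most the supremum of the limit there (Hartogs' lemma).

Apply this diagonally to $L^{-1}\log|f|$ for $f\in R_0$. Call $f$ *null* in the first case. By Cauchy's estimates, $D_x$ and $D_t$ preserve null elements. For non-null $f$, the limit is a plurisubharmonic function $\varphi_f\le0$. Write
$$
\xi(f)=D_xf/f,\qquad \tau(f)=D_tf/f .
$$
After passing to a further subsequence, both almost everywhere and in $L^1_{\rm loc}(\Omega)$,
$$
L^{-1}\bigl(\log|f|,\ \xi(f),\ \tau(f)\bigr)\longrightarrow\bigl(\varphi_f,\ 2\partial_x\varphi_f,\ 2\partial_t\varphi_f\bigr). \tag{A.8}
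$$
The derivatives on the right are Wirtinger derivatives. By (A.6), $P$ is not null.

**Step 2: the dispersion relation.** Let $\kappa$ be a positive power of $L$. Take a sequence of points in a compact subset of $\Omega$. Suppose that at these points, for all non-null $f,h$:

- **(P1)** $|\xi(f)|+|\tau(f)|\le L^{O(1)}$.
- **(P2)** Along any subsequence on which $|\log|f/h||=O(\log L)$, we have $\xi(f/h)=o(\kappa)$ and $\tau(f/h)=o(\kappa^q)$.

Fix a free ultrafilter, and understand all asymptotics in this step along it. Let $\mathbb K$ be Robinson's asymptotic field (Lightstone and Robinson, 1975). It consists of the complex sequences bounded by $e^{CL}$ for some $C$, modulo those bounded by $e^{-CL}$ for every $C$. It is algebraically closed, being the residue field of a valuation ring in an ultrapower of $\mathbb C$.

Give $\mathbb K$ the valuation for which $c\preceq1$ means $|c|\le L^{O(1)}$. Then $c\prec1$ means that $c$ is smaller than every power of $1/L$. We call such terms *negligible*.

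The coefficients $\theta$ generate a subfield $C_0$, and the $x$-derivatives of $u$ at our points give $y$. Every element of $R$ is an element of $R_0$ divided by a nonzero constant. Condition (A.2) follows from (P1) for non-null elements, and is trivial for null ones.

Let $V\subset\mathbb K^2$ be a $\mathbb Q$-subspace containing all pairs $(o(\kappa),o(\kappa^q))$. Consider rational functions $c$ that are regular and nonzero at $y$. Let $H$ be the divisible hull of the group of values $v(c)$ for which $(\xi(c),\tau(c))\in V$. The map $(\xi,\tau)$ turns products into sums. Hence, by (P2), *$c$ is good exactly when $(\xi(c),\tau(c))\in V$.*

We claim that for a minimal bad $f$, the function $g$ of Lemma A.1 satisfies
$$
\tau(g)=a\,\xi(g)^q+o(\kappa_1^q),\qquad \kappa_1=\kappa+|\xi(g)|. \tag{A.9}
$$

For rational $c\preceq1$, (P2), (A.2) and induction give, up to negligible terms,
$$
D_x^ic=o(\kappa^i|c|)\quad(i\ge1),\qquad D_tc=o(\kappa^q|c|). \tag{A.10}
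$$
Put $\|\sum c_iD_x^i\|=\sum|c_i|\kappa_1^i$. By (A.10), the composition of two operators $A_1,A_2\preceq1$ differs from the commutative product of their symbols by $o(\|A_1\|\|A_2\|)$, up to negligible terms. For fixed degrees, the norm of that product is comparable to $\|A_1\|\|A_2\|$.

Take $g_0,G,Q$ from Lemma A.1. Put $A=\ell_{g_0}$, so that $\|A\|\ge1/2$. By (A.1),
$$
\ell_G=\dot A+A\circ\ell_F-aD_x^q\circ A-(D_x^qg_0)\,\ell_a .
$$
The last term is negligible, and $\|\ell_F-aD_x^q\|=O(\kappa_1^{q-1})$. Therefore $\|\ell_G\|=o(\kappa_1^q\|A\|)$. Since $\ell_G-Q\circ A$ is negligible, we get $\|Q\|=o(\kappa_1^q)$.

By (P2), $\xi(g_0)=\xi(g)+o(\kappa)$ and $\tau(g_0)=\tau(g)+o(\kappa^q)$. Applying (A.10) to $\xi(g_0)$ gives $D_x^ig_0/g_0=\xi(g)^i+o(\kappa_1^i)$. Dividing the relation $G-Qg_0\prec g_0$ by $g_0$ now proves (A.9).

**Step 3: spatial frequencies are $O(L^{1/q})$.** Let $\Sigma'$ run through a countable exhaustion of $\Sigma$ by relatively compact cylinders. For almost every $t\in U$, the convergence (A.8) holds for almost every $x$. For almost every $t$, we also have the following bounds, for all non-null $f,h$ and all rational $c,\mu>0$:
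$$
\int_{\Sigma'}\bigl(|\xi(f)|+|\tau(f)|\bigr)=O(L^{1+c}),\qquad
\int_{\Sigma'}|\tau(f/h)|^2\,1_{\{|\log|f/h||\le L^c\}}=O(L^{1+2c}), \tag{A.11}
$$
$$
\iint_{\Sigma'\times\Sigma'}|\tau(f)(x)-\tau(f)(x')|^2\,1_{\{|\log|f(x)/f(x')||\le L^\mu\}}=O(L^{1+\mu+c}). \tag{A.12}
$$
Indeed, by (A.8) and Lemma A.2 in the variable $t$, their integrals over compact sets of $t$ obey bounds smaller by a factor $L^c$. Markov's inequality and the Borel–Cantelli lemma then apply.

Fix such a $t$. Let $\omega$ be the infimum of the exponents $\omega'\ge1/q$ such that $\int_{\Sigma'}|\xi(f)|=O(L^{\omega'})$ for every $\Sigma'$ and every non-null $f$. By (A.11), $\omega\le1$. Put
$$
\kappa=L^{\max(1/q,\,3\omega/4)}.
$$
Fix a rational $c$ with $0<c<\omega/8$. If $\omega<1$, require also that $\omega+7c<1$.

For given $f,h$, each of the following holds on $\Sigma'$ outside a set of area $O(L^{-2c})$:

1. $|\xi(f)|+|\tau(f)|\le L^{1+3c}$.
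2. If $|\log|f/h||\le L^c$, then $|\xi(f/h)|^2\le L^{\omega+4c}$ and $|\tau(f/h)|^2\le L^{1+4c}$.
3. $|\tau(f)|\le C_f\kappa^q$.

The first two follow from Markov's inequality, (A.11), and Lemma A.2 in the variable $x$. If $\omega=1$, the third follows from the first, because $\kappa^q\ge L^{3/2}$.

If $\omega<1$, take a rational $\mu\in[\omega+3c,\omega+4c]$. By Poincaré's inequality, the indicator in (A.12) equals one outside a set of pairs of measure $O(L^{-2c})$. So (A.12) gives $|\tau(f)(x)-\tau(f)(x')|\le L$ outside a set of measure $O(L^{-2c})$. By (A.8), $\tau(f)(x')=O(L)$ uniformly on a fixed set of positive area. Fubini's theorem gives the third statement.

There are countably many statements, and $m\le\log_2L$. A diagonal union therefore gives sets $E_m$ of area $O(L^{-c})$, outside which each statement holds for all large $m$. Every sequence of points in $\Sigma'\setminus E_m$ satisfies (P1) and (P2).

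For non-null $f$ and any constant $C_1$, we claim that
$$
\xi(f)=O(\kappa)\quad\text{uniformly on }(\Sigma'\setminus E_m)\cap\{|f|\ge e^{-C_1L}\}. \tag{A.13}
$$
Otherwise, choose a subsequence of points in this set with $|\xi(f)|/\kappa\to\infty$. Apply Step 2 with $V=\{(\xi,\tau):\xi=O(\kappa)\}$. Then $f$ is bad. A bad polynomial of least order, and then of least degree, is minimal. Its associated $g$ has $|\xi(g)|/\kappa\to\infty$, whereas $\tau(g)=O(\kappa^q)$ by statement 3. This contradicts (A.9), because $|a|\ge\nu/2$.

By Lemma A.2, $\|\xi(f)\|_{L^{3/2}(\Sigma')}\le L^{\omega+o(1)}$. Using Hölder's inequality on $E_m$ and (A.13) elsewhere, we get
$$
\int_{\Sigma'}\bigl|\nabla\max(\log|f|,-C_1L)\bigr|=O(\kappa+L^{\omega-c/4})=O(L^{1-c/4}).
$$
Choose $C_1$ so that $\log|f|\ge-(C_1-1)L$ on a fixed set of positive area, for all large $m$. Poincaré's inequality then shows that $\Sigma'\cap\{|f|<e^{-C_1L}\}$ has area $O(L^{-c/4})$. A second application of Hölder's inequality gives
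$$
\int_{\Sigma'}|\xi(f)|=O(\kappa+L^{\omega-c/24}).
$$

Here $c$ does not depend on $f$ or $\Sigma'$. If $\omega>1/q$, this contradicts the definition of $\omega$. Hence $\omega=1/q$, $\kappa=L^{1/q}$, and
$$
\int_{\Sigma'}|\xi(f)|=O(\kappa). \tag{A.14}
$$
By Fatou's lemma, $\partial_x\varphi_f=0$ almost everywhere on $\Omega$. Thus $\varphi_f$ is a subharmonic function of $t$ alone.

**Step 4: wave numbers are real.** Fix $t$ in a set of full measure on which Step 3 applies. Excluding a further null set of $t$, the limit
$$
\lambda_f=\lim\frac{\tau(f)}{L\,\varsigma s'(t)}=\frac{2\,\partial_t\varphi_f(t)}{\varsigma s'(t)}
$$
has the same value for almost every $x$.

By (A.14), the functions $\kappa^{-1}\log|f(\cdot,t)|$, minus suitable constants, are bounded in $W^{1,1}_{\rm loc}(\Sigma)$. Along a subsequence, they converge to subharmonic functions, and their gradients converge almost everywhere. This can be arranged for all non-null $f$ at once. Therefore
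$$
\zeta_f=\lim\frac{\xi(f)}{\kappa X_x}
$$
exists almost everywhere. In the coordinate $X\in\Sigma_0$, it is the complex gradient of a subharmonic function, as in Lemma A.3.

Let $\mathcal T$ be the additive group generated by the numbers $\lambda_f$. Define the countable set
$$
\Gamma=\operatorname{span}_{\mathbb Q}\{(\zeta,\zeta^q):\ \zeta\in i\mathbb R,\ \zeta^q\in\mathcal T\}\subset i\mathbb R\times i^q\mathbb R .
$$
We claim that $(\zeta_f,\lambda_f)\in\Gamma$ almost everywhere on $\Sigma_0$, for every non-null $f$. Suppose not. Take a counterexample $f$ of least order, and then of least degree in $Y$.

By Borel–Cantelli, almost every fixed point lies outside $E_m$ for all large $m$, so Step 2 applies to it. By (A.8), non-null elements are nonzero in $\mathbb K$ at almost every such point. Let $V$ consist of the pairs $(\xi,\tau)$ for which $\bigl(\xi/(\kappa X_x),\ \tau/(L\varsigma s')\bigr)$ has a limit in $\Gamma$.

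At almost every point where $(\zeta_f,\lambda_f)\notin\Gamma$, the polynomial $f$ is minimal bad. By (A.9) and (A.7), there is then a $j$ such that
$$
(\zeta_f-\zeta_{\partial_jf})^q=\lambda_f-\lambda_{\partial_jf}.
$$
Moreover, $\zeta_f-\zeta_{\partial_jf}\notin i\mathbb R$, since otherwise $f/\partial_jf$ would be good.

The right side has only finitely many possible values. By minimality, $\zeta_{\partial_jf}$ lies in a countable subset of $i\mathbb R$. At the remaining points, so does $\zeta_f$ itself. Thus, off a null set, $\zeta_f$ takes countably many values and $\operatorname{Re}\zeta_f$ takes finitely many. Also, $\operatorname{Re}\zeta_f\ne0$ on a set of positive area. This contradicts Lemma A.3 and proves the claim.

In particular, writing $\varphi=\varphi_P$ as a function of $s$,
$$
\partial\varphi/\partial s\in i^q\mathbb R\quad\text{almost everywhere}. \tag{A.15}
$$

**Step 5: conclusion.** By (A.15), $\varphi$ depends only on $\operatorname{Im}s$ if $q$ is odd, and only on $\operatorname{Re}s$ if $q$ is even. Being subharmonic, it is a convex function of that variable, and hence continuous.

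Take $(x_0,t_0)\in W_0$ and $\epsilon>0$. On a small bidisc about this point, Hartogs' lemma gives $L^{-1}\log|P|\le\varphi(t_0)+\epsilon$ for large $m$. On the real part of the bidisc, the bound is $-1$.

Apply the two-constants theorem on half-discs, once in each variable, and pass to the limit. This gives
$$
\varphi(t_0)\le-\vartheta+(1-\vartheta)(\varphi(t_0)+\epsilon)
$$
with an absolute constant $\vartheta>0$, unless $\varphi(t_0)\le-1$ already. Letting $\epsilon\to0$ shows that $\varphi(t_0)\le-1$.

If $q$ is odd, it follows that $\varphi\le-1$ on $[T,T']$. If $q$ is even, we use convexity, $\varphi(T^*)\le0$, (A.5) and (A.7). For $t\in[T,T']$, these give
$$
\varphi(t)\le-1+\frac{s(t)-s(t_0)}{s(T^*)-s(t_0)}\le-1+\frac{s(T')}{s(T^*)}\le-1+\frac\eta2 .
$$
In both cases, Hartogs' lemma yields $\|P[u]\|_{W'}\le e^{-(1-\eta/2-o(1))L}$. This contradicts (A.6). ∎

### A.3 Proof of Corollary 3.2

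Put $w=u-v$, $\varepsilon=\|w\|_W$ and $P=F_\beta-F_{\beta'}$. All derivatives of $w$ are uniformly bounded. Interpolation therefore gives $\|w\|_{C^d(W)}\le C\varepsilon^{1-\eta'}$ for any fixed $\eta'\in(0,1)$.

Since $P[v]=w_t-(F_\beta[u]-F_\beta[v])$, the same bound holds for $\|P[v]\|_W$. Theorem 3.1 gives $\|P[v]\|_{W'}\le C\varepsilon^{(1-\eta')^2}$.

On $W'$, we have
$$
w_t=\mathcal L_{\beta,u}w+O\bigl(\|w\|_{C^d(\mathbb T)}^2\bigr)+P[v],
$$
and $\|w\|_{C^d(\mathbb T)}^2\le C\|w\|_2$ by interpolation. Stability and Gronwall's inequality give $\|w(\cdot,t)\|_2\le C\varepsilon^{(1-\eta')^2}$. Interpolate once more to reach the supremum norm, and take $\eta'$ small. ∎

### A.4 Proof of Proposition 2.1

Each observation lies in a bounded number of supports, and each local fit has bounded dimension. This gives the operation count.

Each support meets $W$ in a rectangle made of between $1$ and $k^2$ cells. After rescaling by $J$, the grid becomes dense in this rectangle, because $b<\gamma$. By equivalence of norms on polynomials, $\|\chi_lp_l\|_{C^d(W)}$ is at most $CJ^d$ times the local root mean square of the input. That root mean square is at most $CJ\|w\|_n$, which gives the first bound in (2.1).

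The local fits reproduce polynomials of degree less than $k$. Taylor's theorem therefore gives the approximation error $CJ^{d-k}\|w\|_{C^k(W)}$, and $J^{d-k}\le n^{-1/2}$.

In a basis orthonormal for the local root mean square, each noise coefficient is Gaussian with variance $O(\sigma^2J^2/n)$. A union bound over the $O(J^2)$ coefficients gives (2.2). ∎

### A.5 Proof of Theorem 3.3

**Upper bound.** Work on the event (2.2). Comparing the objective at $\hat\beta$ and at $\beta^*$ gives
$$
\|\partial_t\hat u-F_{\hat\beta}[\hat u]\|_n\le C(e_n+\sqrt\lambda)\le Ce_n .
$$
Hence $P=F_{\hat\beta}-F_{\beta^*}$ satisfies $\|P[u]\|_n\le Ce_n$. Applying (2.1) to $P[u]$ gives $\|P[u]\|_W\le CJ^{d+1}e_n$. Theorem 3.1 is uniform in $P$, so
$$
\|P[u]\|_{W'}\le Cr_n,\qquad r_n=(J^{d+1}e_n)^{1-\eta}.
$$

Put $w=\hat v-\Pi_Ju$. Then $\|w(\cdot,T)\|_2\le Ce_n$ and
$$
w_t=\Pi_J\bigl(F_{\hat\beta}[\hat v]-F_{\hat\beta}[u]+P[u]\bigr).
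$$
By analyticity, $\|u-\Pi_Ju\|_{C^d(\mathbb T)}=O(1/n)$. Since $w$ is a trigonometric polynomial of degree $J$, we also have $\|w\|_{C^d(\mathbb T)}\le CJ^{d+1/2}\|w\|_2$.

As long as $\|w\|_2\le J^{-2d-1}$, Taylor expansion therefore gives
$$
F_{\hat\beta}[\hat v]-F_{\hat\beta}[u]=\mathcal L_{\hat\beta,u}w+O(\|w\|_2+1/n).
$$
Condition 3.3 yields $\frac{d}{dt}\|w\|_2^2\le C\|w\|_2^2+Cr_n^2$, and so $\|w\|_2\le Cr_n$.

The choice of $b$ gives $J^{1/2}r_n=O(n^{-1/2+\eta})$ and $J^{2d+1}r_n\to0$. Thus the threshold $J^{-2d-1}$ is never reached for large $n$. The forecast exists up to $T'$, and
$$
\|\hat v-u\|_{W'}\le CJ^{1/2}r_n+O(1/n)\le Cn^{-1/2+\eta}.
$$

**Lower bound.** The class $\mathcal U_s$ is invariant under translations in $x$. Take a member $u$ that is not constant in $x$, and compare it with $u(x+n^{-1/2},t)$.

By analyticity, $u_x\not\equiv0$ on $W'$. The two solutions therefore differ there by at least $cn^{-1/2}$ in supremum norm. The Kullback–Leibler divergence between the two data distributions is at most $\|u_x\|_W^2/(2\sigma^2)$, which does not depend on $n$. Le Cam's two-point bound completes the proof. ∎
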